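# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MOMENT ESTIMATORS IN RANDOM SUM MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Count data often record a total while hiding its parts. An insurer may know how many people were injured in a week but not how many accidents occurred, and a service centre may count customers but not the groups in which they came. Each observation is then a random sum $S_N=X_1+\cdots+X_N$, with $S_0=0$. The law of $N$ is called the event distribution and the law of $X_i$ the compounding distribution. The problem is to learn about both from independent copies $Y_1,\ldots,Y_n$ of $S_N$.

Buchmann and Grübel (2003) estimated the compounding distribution when $N$ is Poisson. Other event distributions were treated by Hansen and Pitts (2006) and Belomestny *et al.* (2024). Bakouch and Severini (2009) estimated the means of $X_i$ and $N$ when each variance is a known function of the corresponding mean. Their theorem 3.1, which we regard as their main result, assumes a finite fourth moment and a smoothly invertible moment map. It asserts that the estimator exists with probability tending to 1 and is asymptotically normal. The covariance matrix in their statement is misprinted, as example 3.1 below confirms. We prove the theorem with the correct matrix, which is the one their own proof produces.

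That proof has three probabilistic stages: the strong law gives existence and consistency, a quoted theorem gives the joint limit of the sample mean and variance, and the $\delta$-method transfers this limit to the estimator. The shortest alternative known to us is the textbook argument for moment estimators (van der Vaart, 1998, theorem 4.1; see also example 3.2 there). It too obtains existence from a law of large numbers and then applies the $\delta$-method, whose usual proof rests on tightness, a lemma on stochastic remainders, and Slutsky's lemma.

The aim of this note is to replace these stages by one inclusion between events, relation (3.3). The inclusion yields an inequality for each open set $G$ in the plane. These inequalities together give the limit law, and the one for $G=\mathbb R^2$ gives existence. The only probabilistic tools are the central limit theorem and the description of convergence in distribution by open sets. There is no consistency step, and none of the other results listed in the preceding paragraph is used.

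The gain is one of economy, since the underlying idea is still linearization. The rescaled maps $f_n$ below are familiar from derivations of the $\delta$-method through Rubin's extended continuous mapping theorem (Billingsley, 1968, theorem 5.5; van der Vaart, 1998, theorems 18.11 and 20.8). Our use of open sets is adapted from the proof of that mapping theorem, although the theorem itself is not invoked. The saving comes from two choices. The centring correction in the sample variance is placed inside $f_n$, where it is deterministic, and the existence of the estimator is read off from the domain of $f_n$.

Section 2 collects the standard facts that are needed. Section 3 contains the theorem and its proof. Section 4 applies the same inclusion to estimators of the compounding distribution when $N$ is Poisson or geometric.

## 2. SOME PROPERTIES OF RANDOM SUMS AND OF WEAK CONVERGENCE

Throughout, $N,X_1,X_2,\ldots$ are independent with values in $\{0,1,2,\ldots\}$, and the $X_i$ have a common distribution. Write $P$, $Q$ and $R$ for the probability generating functions of $S_N$, $X_i$ and $N$. Conditioning on $N$ gives $P=R\circ Q$ and, when second moments are finite,

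$$E(S_N)=E(N)E(X_1),\qquad Var(S_N)=\{E(X_1)\}^2\,Var(N)+E(N)\,Var(X_1). \tag{2.1}$$

We use two classical facts about random vectors (see, e.g., van der Vaart, 1998, chapter 2). First, $T_n$ converges in distribution to $T$ if and only if

$$\liminf_{n\to\infty}\Pr(T_n\in G)\ge \Pr(T\in G)\quad\text{for every open set } G. \tag{2.2}$$

The second is the central limit theorem: if $Z_1,Z_2,\ldots$ are independent and identically distributed in $\mathbb R^d$, with mean $\mathbf 0$ and finite, possibly singular, covariance matrix $C$, then $n^{-1/2}\sum_{j=1}^n Z_j$ converges in distribution to $N_d(\mathbf 0,C)$.

Vectors are treated as columns in matrix products, and $|\cdot|$ is the Euclidean norm.

## 3. ESTIMATION OF THE TWO MEANS WHEN THE VARIANCE FUNCTIONS ARE KNOWN

Write $\theta=E(X_i)\in\Theta$ and $\lambda=E(N)\in\Lambda$. Suppose that $Var(X_i)=W(\theta)$ and $Var(N)=V(\lambda)$ for known functions $W$ and $V$. By (2.1), the mean $\mu$ and variance $\sigma^2$ of $Y_1$ satisfy

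$$(\mu,\sigma^2)=H(\theta,\lambda):=\big(\theta\lambda,\ \theta^2V(\lambda)+\lambda W(\theta)\big).$$

The estimator $(\bar\theta,\bar\lambda)$ is defined by

$$H(\bar\theta,\bar\lambda)=(\bar Y,S^2),\qquad \bar Y=\frac1n\sum_{j=1}^nY_j,\quad S^2=\frac1n\sum_{j=1}^n(Y_j-\bar Y)^2. \tag{3.1}$$

Let $\mathcal E_n$ be the event that (3.1) has a solution. Outside $\mathcal E_n$ the estimator may be any function of the data. The following conditions are assumptions 2–4 of Bakouch and Severini (2009).

*Assumption 1*

The set $\Theta\times\Lambda$ is open, and $V$ and $W$ are differentiable at the true parameter values.

Differentiability is implicit in their theorem, whose statement involves $V'(\lambda)$ and $W'(\theta)$.

*Assumption 2*

The map $H$ is a bijection of $\Theta\times\Lambda$ onto an open set $A\subset\mathbb R^2$, and its inverse $h$ is continuously differentiable.

Thus $\mathcal E_n=\{(\bar Y,S^2)\in A\}$, and on this event $(\bar\theta,\bar\lambda)=h(\bar Y,S^2)$.

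*Assumption 3*

The fourth moment of $Y_1$ is finite.

With $\mu_r=E\{(Y_1-\mu)^r\}$, put

$$B=\begin{pmatrix}\sigma^2&\mu_3\\ \mu_3&\mu_4-\sigma^4\end{pmatrix},\qquad M=H'(\theta,\lambda)=\begin{pmatrix}\lambda&\theta\\ 2\theta V(\lambda)+\lambda W'(\theta)&\theta^2V'(\lambda)+W(\theta)\end{pmatrix}.$$

**Theorem 3.1**

*Under assumptions 1–3, $M$ is invertible, $\Pr(\mathcal E_n)\to1$, and*

$$\Delta_n:=\sqrt n\begin{pmatrix}\bar\theta-\theta\\ \bar\lambda-\lambda\end{pmatrix}\to N_2(\mathbf 0,\Sigma)\ \text{ in distribution, where }\ \Sigma=M^{-1}B(M^{-1})^T.$$

*Proof:*

Let $D=h'(\mu,\sigma^2)$. Since $h\circ H$ is the identity, the chain rule gives $DM=I$, so $D=M^{-1}$. By the central limit theorem,

$$T_n=\frac1{\sqrt n}\sum_{j=1}^n\big(Y_j-\mu,\ (Y_j-\mu)^2-\sigma^2\big)$$

converges in distribution to $T\sim N_2(\mathbf 0,B)$.

For $t=(u,v)$ set

$$f_n(t)=\sqrt n\left\{h\Big(\mu+\frac u{\sqrt n},\ \sigma^2+\frac v{\sqrt n}-\frac{u^2}n\Big)-h(\mu,\sigma^2)\right\} \tag{3.2}$$

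whenever the argument of $h$ lies in $A$. At $t=T_n$ that argument is exactly $(\bar Y,S^2)$, because $S^2=n^{-1}\sum_j(Y_j-\mu)^2-(\bar Y-\mu)^2$. Hence $\mathcal E_n$ occurs precisely when $f_n(T_n)$ is defined, and then $\Delta_n=f_n(T_n)$. Uniformly on a fixed ball $|t|<k$, the argument equals $(\mu,\sigma^2)+t/\sqrt n+O(1/n)$. As $A$ is open, $f_n$ is defined on the whole ball for large $n$, and by the definition of the derivative, $f_n(t)\to Dt$ uniformly there.

Now let $G$ be open. The open sets

$$U_k=\{t:\ |t|<k,\ \operatorname{dist}(Dt,G^c)>1/k\},\qquad k=1,2,\ldots,$$

increase to $\{t:Dt\in G\}$, the distance to the empty set being $\infty$. For fixed $k$ and all large $n$, the value $f_n(t)$ is defined and within $1/k$ of $Dt$ for every $t\in U_k$. Therefore

$$\{T_n\in U_k\}\subset \mathcal E_n\cap\{\Delta_n\in G\}. \tag{3.3}$$

Applying (2.2) to $T_n$ and each $U_k$, we obtain

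$$\liminf_{n\to\infty}\Pr\big(\mathcal E_n\cap\{\Delta_n\in G\}\big)\ \ge\ \sup_k\Pr(T\in U_k)=\Pr(DT\in G).$$

Taking $G$ to be the whole space gives $\Pr(\mathcal E_n)\to1$. Taking $G$ arbitrary shows, by (2.2), that $\Delta_n$ converges in distribution to $DT$, which is normal with mean $\mathbf 0$ and covariance matrix $DBD^T$. ∎

Bakouch and Severini (2009) state the theorem with $MB^{-1}M^T$ in place of $\Sigma$. The next example shows that the correction is necessary.

*Example 3.1*

Let $N$ and $X_i$ both be Poisson, with $\Theta=\Lambda=(0,\infty)$. Then

$$H(\theta,\lambda)=(\theta\lambda,\ \theta\lambda(1+\theta)),\qquad A=\{(x,y):0<x<y\},\qquad h(x,y)=\Big(\frac yx-1,\ \frac{x^2}{y-x}\Big),$$

and assumptions 1–3 hold. The $r$th cumulant of $Y_1$ is $\lambda E(X_1^r)$. At $\theta=\lambda=1$ the first four cumulants are $1,2,5,15$, so $\mu_4=15+3\cdot2^2=27$ and

$$B=\begin{pmatrix}2&5\\5&23\end{pmatrix},\qquad M=\begin{pmatrix}1&1\\3&2\end{pmatrix}.$$

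Consequently

$$\Sigma=\begin{pmatrix}11&-10\\-10&11\end{pmatrix},\qquad\text{whereas}\qquad MB^{-1}M^T=\frac1{21}\begin{pmatrix}15&48\\48&155\end{pmatrix}.$$

*Remark 3.1*

The proof differentiates $h$ only at $(\mu,\sigma^2)$. Continuity of $h'$ and the strong law become useful when $\Sigma$ is to be estimated. Let $B_n$ be $B$ with the central moments replaced by their sample versions. Under assumptions 1–3, with probability 1, $(\bar Y,S^2)\to(\mu,\sigma^2)\in A$ and $B_n\to B$. Hence, with probability 1, $\mathcal E_n$ occurs for all large $n$, $(\bar\theta,\bar\lambda)\to(\theta,\lambda)$, and

$$h'(\bar Y,S^2)\,B_n\,h'(\bar Y,S^2)^T\to\Sigma.$$

This is the corrected counterpart of theorem 3.2 of Bakouch and Severini (2009).

## 4. ESTIMATION OF THE COMPOUNDING DISTRIBUTION

The last paragraph of the proof of theorem 3.1 does not depend on the dimension. It therefore also gives the other two normal limits of Bakouch and Severini (2009, theorems 4.2 and 4.4); for the Poisson case see also Buchmann and Grübel (2003). The reduction to a smooth function of sample frequencies is taken from those papers, and we claim no further simplification of it.

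### 4.1 *The Poisson and geometric models*

Suppose that $N$ is Poisson with mean $\lambda>0$, or that $\Pr(N=j)=(1-\lambda)\lambda^j$ for $j\ge0$, where $0<\lambda<1$. Solving $P=R\circ Q$ near $s=0$ gives, respectively,

$$Q(s)=1+\frac{\log P(s)}\lambda\qquad\text{and}\qquad Q(s)=\frac1\lambda+\frac{1-1/\lambda}{P(s)}. \tag{4.1}$$

Fix a positive integer $m$. Let $p=(p_0,\ldots,p_m)$ and $q=(q_1,\ldots,q_m)$, where $p_j=\Pr(Y_1=j)$ and $q_j=\Pr(X_1=j)$. Let $\hat p_j$ be the proportion of observations equal to $j$, and put $\hat p=(\hat p_0,\ldots,\hat p_m)$.

*Assumption 4*

The parameter $\lambda$ is estimated by $\hat\lambda=\ell(\hat p)$, where $\ell$ is continuously differentiable near $p$ and $\ell(p)=\lambda$.

Since $\hat p\to p$ in probability, the condition $\ell(p)=\lambda$ says that $\hat\lambda$ is consistent. If $\Pr(X_1=0)=0$, one may take $\hat\lambda=-\log\hat p_0$ in the Poisson model and $\hat\lambda=1-\hat p_0$ in the geometric model.

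In (4.1), replace $\lambda$ by $\hat\lambda$ and $P(s)$ by $\hat P(s)=\sum_{j\ge0}\hat p_js^j$. Define $\hat q$ to be the vector of Taylor coefficients of $s,\ldots,s^m$ in the resulting function, when these exist, and give it any value otherwise. In the geometric case this is the estimator specified by equation (4.9) of Bakouch and Severini (2009). We do not use their recursion (4.10), whose binomial factors belong to derivatives rather than to Taylor coefficients.

### 4.2 *Asymptotic distribution*

**Theorem 4.1**

*Let $N$ be Poisson or geometric as above, let $m$ be fixed, and let assumption 4 hold. Then the coefficients defining $\hat q$ exist with probability tending to 1, and $\sqrt n(\hat q-q)$ converges in distribution to a possibly singular normal law with mean $\mathbf 0$.*

*Proof:*

Note that $p_0\ge\Pr(N=0)>0$. When $\hat p_0>0$, write $\hat P=\hat p_0(1+w)$, where $w(s)=\sum_{j\ge1}(\hat p_j/\hat p_0)s^j$. As $w(0)=0$, the coefficients of $s,\ldots,s^m$ in $\log(1+w)$ and in $1/(1+w)$ are polynomials in $\hat p_1/\hat p_0,\ldots,\hat p_m/\hat p_0$. Thus there is a continuously differentiable function $g$ on an open neighbourhood of $p$ such that $\hat q=g(\hat p)$ whenever $\hat p$ lies in that neighbourhood. The same expansion of $P$ gives $g(p)=q$.

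By the central limit theorem, $T_n=\sqrt n(\hat p-p)$ converges in distribution to $T\sim N_{m+1}(\mathbf 0,C)$, where $C=\operatorname{diag}(p)-pp^T$. On each fixed ball, the maps

$$f_n(t)=\sqrt n\{g(p+t/\sqrt n)-g(p)\}$$

are defined for large $n$ and converge uniformly to $Dt$, where now $D=g'(p)$. Let $\mathcal E_n$ be the event that $f_n(T_n)$ is defined. On this event $\Delta_n:=\sqrt n(\hat q-q)$ equals $f_n(T_n)$. The last paragraph of the proof of theorem 3.1, with $C$ in place of $B$, gives $\Pr(\mathcal E_n)\to1$ and the limit $N_m(\mathbf 0,DCD^T)$. ∎

## SUMMARY

*A short proof of asymptotic normality for moment estimators in random sum models*

Bakouch and Severini estimated the mean number of terms and the mean term of a random sum by matching two moments. Their conditions are known differentiable variance functions, a finite fourth moment, and a moment map between open sets with a continuously differentiable inverse. Under the same conditions, we derive both the existence of the estimator with probability tending to 1 and its asymptotic normality from one inclusion between events. The proof uses the central limit theorem and the open-set criterion for weak convergence, and does not invoke a law of large numbers, Slutsky's lemma or the $\delta$-method theorem. A misprint in the stated covariance matrix is corrected.
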